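\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumerate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of the Stable Frontier Theorem\\ with Hidden Variables and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stable blanket is a set of predictors that is informative about a response and separates it from the interventions acting on a causal system. Xiang extended this notion to models with both hidden variables and cycles. The main theorem of that work describes the resulting sets, called stable frontiers, in a directed mixed graph and shows that they are intervention-stable. Together with the accompanying stability theorem, its proof distinguishes nineteen shapes of paths. We give a self-contained proof of both theorems that needs no such classification and no auxiliary graph. Separation follows from one edge cut, minimality from one shortest path, and stability from the fact that the blanket contains no intervention node. The argument includes the acyclic and the fully observed cases, and it extends to interventions on relatives of the response.
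\end{abstract}

\section{Introduction}

A regression fitted in one environment carries over to another if the conditional distribution of the response given the chosen predictors stays the same. In a structural causal model (SCM), such predictors can be found from the graph: it suffices that they separate the response from the nodes representing interventions. For acyclic, fully observed models, Pfister et al.\ \cite{Pfister21} discard the intervened children of the response along with their descendants, and take the Markov blanket in what remains. The result is the stable blanket.

Xiang \cite{Xiang26} generalizes this construction to directed mixed graphs (DMGs), which allow hidden variables and cycles. There may now be several ways to choose the discarded nodes, and each choice has its own \emph{stable frontier}. The main result \cite[Theorem 5.18]{Xiang26} gives a graphical formula for the stable frontier and states that it is intervention-stable. Its companion \cite[Theorem 5.16]{Xiang26} states that the set of all retained predictors is intervention-stable too. The proofs sort paths by the way they approach the response, with thirteen shapes for the former theorem and six for the latter, many of which split further. The minimality argument is given separately, for the Markov blanket \cite[Proposition 5.7]{Xiang26}.

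Our proof looks at a single edge of each path. The response lies in a set $R$ such that every edge joining $R$ to another retained node blocks any path that uses it. A path from the response to a node outside the blanket must leave $R$, and its shape before and after that step does not matter. Figure~\ref{fig:cut} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth, thick,
  obs/.style={circle, draw, minimum size=9mm, inner sep=0pt},
  inR/.style={obs, fill=gray!25},
  intv/.style={rectangle, draw, minimum size=9mm, inner sep=0pt}]
  \node[intv]        (i1) at (0,0)    {$I^1$};
  \node[obs]         (x1) at (2,0)    {$X^1$};
  \node[inR, double] (y)  at (4,0)    {$Y$};
  \node[inR]         (x2) at (4,-1.9) {$X^2$};
  \node[inR]         (x3) at (6,0)    {$X^3$};
  \node[inR]         (x4) at (8,0)    {$X^4$};
  \node[obs, dashed] (x5) at (10,0)   {$X^5$};
  \node[intv]        (i2) at (12,0)   {$I^2$};
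  \node[obs]         (x6) at (6,-1.9) {$X^6$};
  \draw[->] (i1) -- (x1);
  \draw[->] (x1) -- (y);
  \draw[->, bend left=20] (y) to (x2);
  \draw[->, bend left=20] (x2) to (y);
  \draw[->] (y) -- (x3);
  \draw[->, bend left=20] (x3) to (x4);
  \draw[->, bend left=20] (x4) to (x3);
  \draw[<->] (x4) -- (x5);
  \draw[->] (i2) -- (x5);
  \draw[->] (x2) -- (x6);
\end{tikzpicture}
\caption{Once $X^5$ is discarded, only $X^1\to Y$ and $X^2\to X^6$ join the shaded set $R$ to the rest of the graph. Both edges have their tails in the stable frontier $\{X^1,X^2,X^3,X^4\}$.}
\label{fig:cut}
\end{figure}

Several earlier results are close to the separation step. Restricting attention to an ancestral set is a classical device \cite{Lauritzen90}, and Richardson \cite{Richardson03} describes Markov blankets within ancestral sets of acyclic directed mixed graphs (ADMGs) by districts and their parents. Cycles can be handled by passing to an acyclification, which has the same separations \cite{Forre17,Bongers21,Mooij20}; Garcez Vicente et al.\ \cite[Lemma 4.2]{Garcez26} transfer Markov blankets in this way. Li et al.\ \cite[Lemma 2]{Li26} describe Markov blankets by collider paths in the $\sigma$-maximal ancestral graphs of \cite{Yao25}. A proof along either line would need a second graph, the theorem that it represents the same separations, and a translation back to the DMG. Our proof uses only the definition of $\sigma$-separation. K\"uhne et al.\ \cite[Appendix C.7]{Kuehne26} apply Xiang's construction to acyclic models. We know of no proof of the general theorem besides the original one.

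\paragraph{Contribution}
We prove Theorems 5.16 and 5.18 of \cite{Xiang26} at full strength, including minimality. The whole argument consists of the proofs of Proposition~\ref{prop:blanket} and Theorem~\ref{thm:main}. The construction and the two theorems are Xiang's, and our contribution is the proof. We then give short proofs of the accompanying existence, uniqueness and necessity results, and extend the weaker intervention assumption of \cite[Section 6]{Xiang26} to graphs with cycles.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation and the setting. Section~\ref{sec:main} proves the main theorem and then treats existence and uniqueness. Section~\ref{sec:relatives} allows interventions on relatives of the response.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Directed and Mixed Graphs}

A DMG $\G$ has a finite node set $\V$, directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$. Directed cycles are allowed. The \emph{tail} of $u\to v$ is $u$. We write $pa$, $ch$, $an$ and $de$ for parents, children, ancestors and descendants, and apply them to sets by taking unions. Every node counts as its own ancestor and descendant. The strongly connected component (SCC) of $v$ is $scc(v)=an(v)\cap de(v)$. A \emph{source} is a node at which no edge has an arrowhead.

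A set $A\subseteq\V$ is \emph{ancestral} if $an(A)=A$. Such a set is a union of SCCs of $\G$, and these are also the SCCs of the induced subgraph $\G_A$. A subscript $A$, as in $ch_A$, refers to this subgraph.

A path consists of distinct nodes and a specified edge between each consecutive pair. An interior node is a \emph{collider} if both of its edges on the path have an arrowhead at it. We use one elementary fact:
\begin{equation}
\label{eq:anc}
\text{every node on a path is an ancestor of an endpoint or of a collider.}
\end{equation}
Indeed, an interior non-collider is the tail of an edge of the path, and following the arrows along the path from there ends at a collider or an endpoint.

\subsection{Separation Criterion}

Following \cite{Forre17}, a path is \emph{$\sigma$-blocked} by $Z\subseteq\V$ if
\begin{enumerate}[(i)]
\item an endpoint lies in $Z$, or
\item a collider lies outside $an(Z)$, or
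\item an interior node $u\in Z$ is the tail of an edge $u\to v$ of the path with $v\notin scc(u)$.
\end{enumerate}
Otherwise the path is \emph{open} given $Z$. We write $u\indep_\sigma v\mid Z$ if no path between $u$ and $v$ is open given $Z$. Separation always refers to the whole graph $\G$. In an ADMG it coincides with $m$-separation.

\subsection{Setting}

\begin{setting}
\label{set:basic}
The nodes of the DMG $\G$ are a response $Y$, predictors $X=\{X^1,\dots,X^p\}$ and intervention nodes $I=\{I^1,\dots,I^m\}$. Every intervention node is a source.
\end{setting}

A set $S\subseteq X$ is \emph{intervention-stable} if $I^l\indep_\sigma Y\mid S$ for $l=1,\dots,m$.

In \cite{Xiang26}, $\G$ is the latent projection of the graph of an SCM, and intervention nodes are treated as sources throughout. The solvability assumptions made there ensure that $\sigma$-separation implies conditional independence. The theorems themselves concern only the graph, so we do not need these assumptions.

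\section{SCMs with Hidden Variables and Cycles}
\label{sec:main}

\subsection{Graph Structure}

\begin{definition}[Tie, Exit and Relative]
An edge is a \emph{tie} if it is bidirected or has both ends in the same SCC. Every other edge is an \emph{exit}; thus an exit is a directed edge that leaves the SCC of its tail. Two nodes are \emph{relatives} if they are joined by a path of ties, possibly of length zero. The set of relatives of $v$ is $re(v)$.
\end{definition}

Equivalently, two nodes are relatives if their SCCs coincide or are linked by a chain of SCCs with bidirected edges between consecutive members. This is the notion used in \cite[Section 5]{Xiang26}. In terms of exits, the definition of $\sigma$-blocking for a path with both endpoints outside $Z$ reads:
\begin{equation}
\label{eq:open}
\begin{gathered}
\text{the path is open given $Z$ if and only if its colliders lie in $an(Z)$}\\
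\text{and none of its exits has its tail in $Z$.}
\end{gathered}
\end{equation}

\subsection{Markov Blanket in an Ancestral Set}

For an ancestral set $A$ containing $Y$, put
\begin{equation}
\label{eq:RB}
R_A=re_A\bigl(\{Y\}\cup ch_A(Y)\bigr),
\qquad
B_A=\bigl(R_A\cup pa_A(R_A)\bigr)\setminus\{Y\}.
\end{equation}
The next proposition makes no distinction between predictors and intervention nodes, which lets us use it for both.

\begin{proposition}
\label{prop:blanket}
Let $A$ be an ancestral set containing $Y$, and let $Z\subseteq A\setminus\{Y\}$.
\begin{enumerate}[(i)]
\item If $B_A\subseteq Z$, then $v\indep_\sigma Y\mid Z$ for every $v\in A\setminus(Z\cup\{Y\})$.
\item If $B_A\not\subseteq Z$, then $v\indep_\sigma Y\mid Z$ fails for some $v\in B_A\setminus Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that a path from $Y$ to $v$ is open given $Z$. Its endpoints lie in $A$ and its colliders lie in $an(Z)\subseteq A$, so by \eqref{eq:anc} it is a path in $\G_A$. Since $Y\in R_A\subseteq Z\cup\{Y\}$, it starts in $R_A$ and ends outside $R_A$. Consider an edge of the path with exactly one end in $R_A$. By the definition of $R_A$, this edge is not a tie and its tail is not $Y$. It is therefore an exit whose tail lies in $(R_A\cup pa_A(R_A))\setminus\{Y\}=B_A\subseteq Z$. This contradicts \eqref{eq:open}.

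(ii) Call a path from $Y$ \emph{admissible} if all its other nodes lie in $B_A$ and no interior node is the tail of one of its exits. Every node of $B_A$ is the end of an admissible path. Indeed, a node of $R_A$ is reached within $R_A$ by at most one edge with tail $Y$ followed by ties, and a node of $pa_A(R_A)\setminus R_A$ is reached by one further edge, of which it is the tail. Take a shortest admissible path ending in $B_A\setminus Z$. Its initial segments are admissible, so all its interior nodes, and in particular its colliders, lie in $Z$. By \eqref{eq:open}, it is open given $Z$.
\end{proof}

For $A=\V$ and a graph without intervention nodes, this gives the Markov blanket formula of \cite[Proposition 5.7]{Xiang26}. The shortest path in (ii) condenses the outward inductions used there.

\subsection{Stable Frontier in DMGs}

We now restate the construction of \cite[Definitions 5.8--5.10, 5.14, 5.15 and 5.17]{Xiang26}. An arrow between sets of nodes means that $\G$ has such an edge between some of their members. Other edges may be present as well.

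\begin{definition}[Intervened Component District and Collider]
\label{def:district}
An \emph{intervened component district} is a sequence
\begin{equation}
\label{eq:district}
I^l\to C_n\leftrightarrow\cdots\leftrightarrow C_1\leftarrow Y,\qquad n\geq 1,
\end{equation}
where the $C_k$ are SCCs and consecutive ones are different. The SCC $C_k$ is an \emph{intervened component collider} on it if $C_k\cap an(Y)=\emptyset$ and no directed edge leads from $C_k$ to a neighbor of $C_k$ in the sequence.
\end{definition}

\begin{definition}[Eligible Set]
A family $E$ of SCCs is \emph{eligible} if it is obtained by selecting one or more intervened component colliders on every intervened component district. For such a family, let
\[
N^{int}(E)=\bigcup_{C\in E}de(C),\qquad N^{-int}(E)=X\setminus N^{int}(E).
\]
\end{definition}

The set $N^{int}(E)$ contains only predictors. It misses $Y$ because the members of $E$ avoid $an(Y)$, and it misses $I$ because each of its nodes receives an arrowhead.

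\begin{definition}[Stable Frontier]
The \emph{stable frontier} $SF_I(Y,E)$ is the smallest set $S\subseteq N^{-int}(E)$ such that
\begin{equation}
\label{eq:frontier}
v\indep_\sigma Y\mid S\qquad\text{for all } v\in N^{-int}(E)\setminus S.
\end{equation}
\end{definition}

We show that there is a smallest such set with respect to inclusion, which is then also the unique one of least cardinality.

\begin{theorem}[{\cite[Theorems 5.16 and 5.18]{Xiang26}}]
\label{thm:main}
In Setting~\ref{set:basic}, assume that no intervention node has a child in $re(Y)$. Let $E$ be eligible and let $A=N^{-int}(E)\cup\{Y\}\cup I$. Then the stable frontier exists and equals $B_A$, that is,
\[
SF_I(Y,E)=\Bigl(re(Y)\cup pa(re(Y))\cup re(ch(Y))\cup pa(re(ch(Y)))\Bigr)\setminus\{Y\},
\]
with the right-hand side computed in $\G_A$. Moreover, $SF_I(Y,E)$, $N^{-int}(E)$ and all sets between them are intervention-stable.
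\end{theorem}

\begin{proof}
The set $A$ is ancestral, since its complement $N^{int}(E)$ is closed under taking descendants.

We claim that $B_A\subseteq N^{-int}(E)$. Otherwise some $I^l$ lies in $B_A$. A source is not a child and lies on no tie, so $I^l\notin R_A$. Hence $I^l\to w$ for some $w\in R_A$. By assumption $w$ is not a relative of $Y$, so a path of ties in $\G_A$ joins $w$ to a child of $Y$. The SCCs visited by this path, listed in order, form an intervened component district inside $A$. But one of these SCCs belongs to $E$ and so lies outside $A$. This proves the claim.

Now let $S\subseteq N^{-int}(E)$. If $B_A\subseteq S$, then by Proposition~\ref{prop:blanket}(i), $S$ separates $Y$ from every node of $N^{-int}(E)\setminus S$ and from every node of $I$. Thus $S$ satisfies \eqref{eq:frontier} and is intervention-stable. If $B_A\not\subseteq S$, then \eqref{eq:frontier} fails by Proposition~\ref{prop:blanket}(ii) and the claim.
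\end{proof}

The proof is unaffected if the SCCs in \eqref{eq:district} are required to be pairwise different, since the stretch between two occurrences of an SCC can be cut out.

The theorem includes the two special cases treated separately in \cite{Xiang26}. In an ADMG the ties are the bidirected edges and $re(v)$ is the district of $v$, which gives Theorems 3.11 and 3.14 of that paper. In a directed graph $re(v)=scc(v)$ and $n=1$ in \eqref{eq:district}, which gives its Theorems 4.4 and 4.7.

\begin{example}
In Figure~\ref{fig:cut}, both SCCs on $I^2\to\{X^5\}\leftrightarrow\{X^3,X^4\}\leftarrow Y$ are intervened component colliders. Selecting $\{X^5\}$ gives $R_A=\{Y,X^2,X^3,X^4\}$ and the stable frontier $\{X^1,X^2,X^3,X^4\}$. Selecting $\{X^3,X^4\}$ gives $R_A=\{Y,X^2\}$ and the stable frontier $\{X^1,X^2\}$.
\end{example}

\subsection{Stable Blanket in DMGs}

The proof of the main theorem is complete. We turn to the existence of eligible sets and to Xiang's condition for all of them to give the same stable frontier, which is then called the stable blanket.

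\begin{proposition}
\label{prop:collider}
In Setting~\ref{set:basic}, let $A$ be an ancestral set containing $Y$. If an intervened component district has an SCC outside $A$, then it has an intervened component collider outside $A$.
\end{proposition}

\begin{proof}
Ancestry partially orders the SCCs. Among the SCCs of the sequence that lie outside $A$, choose one that has no descendant in any of the others. It sends no directed edge to these others, none to the ancestral set $A$, and none to a source. It also avoids $an(Y)\subseteq A$.
\end{proof}

\begin{corollary}[{\cite[Proposition 5.11 and Theorem 5.22]{Xiang26}}]
In Setting~\ref{set:basic}, assume that no intervention node has a child in $re(Y)$. Let $F$ be the family of those SCCs that are the only intervened component collider on some intervened component district.
\begin{enumerate}[(i)]
\item An eligible set exists.
\item Suppose that, whenever an intervened component district has two different intervened component colliders, both contain descendants of a member of $F$. Then $N^{int}(E)$ and $SF_I(Y,E)$ are the same for all eligible $E$.
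\end{enumerate}
\end{corollary}

\begin{proof}
(i) In \eqref{eq:district}, $C_1$ lies outside $an(Y)$, for otherwise $C_1=scc(Y)$ and $I^l$ has a child in $re(Y)$. Apply Proposition~\ref{prop:collider} with $A=an(Y)$.

(ii) Let $D=\bigcup_{C\in F}de(C)$. Every eligible $E$ contains $F$. Every member of $E$ meets $D$, either because it belongs to $F$ or by the hypothesis, and so all its descendants lie in $D$. Thus $N^{int}(E)=D$.
\end{proof}

\section{Interventions on Relatives}
\label{sec:relatives}

For ADMGs, \cite[Section 6]{Xiang26} allows interventions on the district of $Y$. The same can be done in the presence of cycles. In this section, an intervened component district is either a sequence \eqref{eq:district} that avoids $scc(Y)$, or a sequence
\begin{equation}
\label{eq:district2}
I^l\to C_n\leftrightarrow\cdots\leftrightarrow C_1=scc(Y),\qquad n\geq1,
\end{equation}
of SCCs in which consecutive members differ and $scc(Y)$ occurs only once. Intervened component colliders and eligible sets are defined as before, and Proposition~\ref{prop:collider} holds with the same proof. If no intervention node has a child in $re(Y)$, these notions agree with those of Section~\ref{sec:main}.

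\begin{theorem}
In Setting~\ref{set:basic}, the following statements hold.
\begin{enumerate}[(i)]
\item The conclusions of Theorem~\ref{thm:main} hold for every eligible $E$.
\item Every intervention-stable set is contained in $N^{-int}(E)$ for some eligible $E$.
\end{enumerate}
In particular, an intervention-stable set exists if and only if an eligible set exists.
\end{theorem}

\begin{proof}
(i) The proof of Theorem~\ref{thm:main} used its extra assumption only to exclude $w\in re_A(Y)$. In that case a path of ties in $\G_A$ from $w$ to $Y$, stopped when it first reaches $scc(Y)$, gives a sequence \eqref{eq:district2} inside $A$. This leads to the same contradiction.

(ii) Let $S$ be intervention-stable and put $A=an(S\cup\{Y\})$. Suppose that all SCCs of some intervened component district lie in $A$. Following ties through them gives a path $P$ from $I^l$ to $Y$ whose interior nodes lie in $A$ and are not tails of exits of $P$. If they all lie in $an(S)$, then $P$ is open given $S$ by \eqref{eq:open}. Otherwise let $u$ be the first one outside $an(S)$. Then $u\in an(Y)$, and we replace the part of $P$ after $u$ by a directed path from $u$ to $Y$. This directed path avoids $an(S)$ and the source $I^l$, so no node is repeated. All colliders of the new path precede $u$, and none of its exits has its tail in $S$, so it is open given $S$. Either way, we contradict the stability of $S$.

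Hence every intervened component district has an SCC outside $A$. By Proposition~\ref{prop:collider}, we can select an eligible $E$ whose members all lie outside $A$. Since $A$ is ancestral, $N^{int}(E)$ is disjoint from $A$, and therefore from $S$.
\end{proof}

Part (i) extends \cite[Theorem 6.5]{Xiang26} to cycles, and part (ii) corresponds to \cite[Propositions 3.8, 5.20 and 6.3]{Xiang26}. The rerouting in (ii) is the usual argument for inducing paths \cite{Verma90,Mooij20}, and Xiang uses it as well.

\section{Discussion}

The stable frontier theorem rests on two facts. Within any ancestral set $A$ containing $Y$, the Markov blanket of $Y$ is $B_A$, whichever nodes represent interventions. An eligible set then produces an ancestral set whose blanket contains no intervention node. The requirement that a selected SCC send no directed edge to its neighbors is never used in the proof of Theorem~\ref{thm:main}: it is enough to select SCCs outside $an(Y)$, at least one on every intervened component district. All statements here are graphical. Like those of \cite{Xiang26}, they yield conditional independences under the Markov property for $\sigma$-separation, while minimality for a particular distribution needs a faithfulness assumption in addition.

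\begin{thebibliography}{99}

\bibitem{Bongers21}
S.~Bongers, P.~Forr\'e, J.~Peters and J.~M. Mooij.
Foundations of structural causal models with cycles and latent variables.
\emph{Annals of Statistics}, 49(5):2885--2915, 2021.

\bibitem{Forre17}
P.~Forr\'e and J.~M. Mooij.
Markov properties for graphical models with cycles and latent variables.
arXiv:1710.08775, 2017.

\bibitem{Garcez26}
A.~L. Garcez Vicente, G.~van Seeventer and S.~Salehkaleybar.
Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation.
arXiv:2605.06385, 2026.

\bibitem{Kuehne26}
L.~K\"uhne, F.~Schur and J.~Peters.
Prediction-intervention games and invariant sets.
arXiv:2605.16828, 2026.

\bibitem{Lauritzen90}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20(5):491--505, 1990.

\bibitem{Li26}
Z.~Li, F.~Xie, H.~Zhang, M.~Chen, X.~Guo, H.~Zhang and S.~Zhou.
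Local constraint-based causal discovery in the presence of cycles and latent variables.
arXiv:2612.36205, 2026.

\bibitem{Mooij20}
J.~M. Mooij and T.~Claassen.
Constraint-based causal discovery using partial ancestral graphs in the presence of cycles.
In \emph{Uncertainty in Artificial Intelligence}, 2020. arXiv:2005.00610.

\bibitem{Pfister21}
N.~Pfister, E.~G. Williams, J.~Peters, R.~Aebersold and P.~B\"uhlmann.
Stabilizing variable selection and regression.
\emph{Annals of Applied Statistics}, 15(3):1220--1246, 2021.

\bibitem{Richardson03}
T.~Richardson.
Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem{Verma90}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem{Xiang26}
H.~Xiang.
Stable blanket with hidden variables and cycles.
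arXiv:2605.01856, 2026.

\bibitem{Yao25}
B.~Yao and J.~M. Mooij.
$\sigma$-maximal ancestral graphs.
arXiv:2507.00093, 2025.

\end{thebibliography}

\end{document}
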